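# Adapting to the best normalization in sparse regression: A quadratic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Dantzig estimator and the LASSO depend on how the columns of the design are scaled, and division by Euclidean norms can be far from the best choice. We ask whether one can do as well as the best normalization without knowing it. For $s$-sparse vectors the answer depends on the order $k$ of the restricted eigenvalue condition that holds after the unknown normalization. If $k\ge16s^2$, a polynomial-time estimator of Dantzig type attains the rate $s\log p$ of the ideally normalized LASSO, in place of the previously known $s^2\log p$. For $16s\le k\le16s^2$ the same rate is attained in time $p^{O(s^2/k)}$. If $k=s^{2-\zeta}$, then under a hardness hypothesis for sparse PCA, a polynomial-time estimator with error bounded by *any* power of $s\log p$ would yield one for arbitrary designs. Finally, already for $s=2$ it is NP-hard to decide whether the best weights give the LASSO risk $O(\log p)$ or risk at least $p^{1-\zeta}$.

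**MSC 2020 subject classifications:** Primary 62J05, 62J07; secondary 68Q17, 90C25.

**Keywords and phrases:** Linear model, Dantzig selector, LASSO, normalization, restricted eigenvalue, computational complexity.

**Contents**

1. Introduction
   - 1.1 Regression model
2. Preliminaries and auxiliary results
3. Main results
   - 3.1 An estimator which chooses its normalization
   - 3.2 Case of Gaussian design
   - 3.3 Below the quadratic threshold
   - 3.4 Computing the best weights

## 1. Introduction

### 1.1. Regression model

Let
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where $X=[x_1,\dots,x_p]$ and $\beta$ has at most $s\le p$ nonzero coordinates. The numbers $s$ and $\sigma$ are known. We write $\|\cdot\|$, $|\cdot|$ and $|\cdot|_\infty$ for the $\ell^2$, $\ell^1$ and $\ell^\infty$ norms. For $\alpha\in(0,1/2]$ put
$$r=\sigma\sqrt{2\log(4p/\alpha)}.$$

Mielniczuk and Szymanowski [12] showed that the Dantzig estimator [5] changes when the columns are divided by their norms, and that its error bounds then improve. They also suggested that other scalings may suit some data better. We consider all scalings at once.

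A *normalization* is a pair $(W,Q)$, with $W=\operatorname{diag}(w_1,\dots,w_p)$ and $Q$ a symmetric $n\times n$ matrix, such that
$$0\preceq Q\preceq I,\qquad \|(I-Q)x_j\|\le w_j,\quad j=1,\dots,p. \tag{1}$$
Thus $w_j$ bounds the size of $x_j$ after a generalized centering, which uses $\operatorname{tr}Q$ degrees of freedom. The two normalizations in [12] correspond to equality in (1), with $Q=0$ and with $Q$ the projection on constant vectors.

We measure the conditioning of the normalized design by
$$\kappa_W(k)=\inf\Big\{\frac{\|X\delta\|}{\|W\delta\|}:\ W\delta\ne0,\ |W\delta|\le\sqrt k\,\|W\delta\|\Big\}.$$
This is the strong form [2] of the restricted eigenvalue of [3]. It is nonincreasing in $k$, and bounds containing $1/\kappa_W(k)$ are void when it vanishes. Considering separately $\delta$ inside and outside the cone gives
$$\|W\delta\|\le\frac{\|X\delta\|}{\kappa_W(k)}+\frac{|W\delta|}{\sqrt k}\qquad\text{for all }\delta. \tag{2}$$

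If a normalization with $\kappa_W(16s)$ bounded away from zero is known, the weighted LASSO has squared prediction error of order $\sigma^2(\operatorname{tr}Q+s\log p)$; see Lemma 1. The usual normalization may miss this rate completely.

**Motivating example.** Let $n=p$, $\sigma=1$, $s=2$, $x_2=e_1+p^{-1/2}e_2$ and $x_j=e_j$ for $j\neq2$. Consider the LASSO with penalty $2\lambda\sum_j\|x_j\||b_j|$.

If $\lambda\le1/4$, its risk at $\beta=0$ is at least $(p-2)/4$. If $\lambda>1/4$, its maximal risk over multiples of $x_2-x_1$ is at least $4\lambda^2p\ge p/4$, by Lemma 2 (iii) below.

Now take $w_1=w_2=0$, $w_j=1$ for $j>2$, and let $Q$ project on $\operatorname{span}(e_1,e_2)$. Then $\kappa_W(k)\ge1$ for every $k$, and the error is of order $\log p$. Similar examples appear in [8, 11].

In this example the right weights are visible. In general they are not, and on some designs no weights work [16].

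The closest earlier work is that of Kelner, Koehler, Meka and Rohatgi [11]. For a class of Gaussian designs which admit a good rescaling, they compute weights in polynomial time and obtain the rate $s^2\log p$. They, and independently Buhai, Ding and Tiegel [4], give evidence that about $s^2$ observations are needed by efficient methods. These results leave room for the possibility that an unknown normalization always costs a factor of about $s$ in the error.

Our aim is to show that the cost behaves differently.

- Above the order $k=16s^2$ nothing is lost in the rate (Theorem 1). This removes the extra factor $s$ from the bound of [11], under the same assumptions (Corollary 1).
- At order $k=s^{2-\zeta}$, keeping the loss polynomial is as hard as sparse regression with no condition on the design (Theorem 2). This is a reduction to an open problem, and it is conditional on Hypothesis H of Section 3.3.
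- Even a very rough approximation of the risk of the best weights is NP-hard (Theorem 3).

Section 2 collects the auxiliary lemmas. Section 3 contains these results and their proofs.

In Theorems 1 and 2 we work with real numbers and do not track numerical precision. Solving an explicit linear, second-order cone or semidefinite program is counted as polynomial in its size. Theorem 3 concerns rational matrices and the usual bit model.

## 2. Preliminaries and auxiliary results

We write $\delta_T$ for the restriction of $\delta$ to $T$, and $\bar T$ for the complement of $T$. The first lemma is standard. Part (ii) is the benchmark for Section 3.

**Lemma 1.** *Let $(W,Q)$ be a fixed normalization and $B=\sigma\sqrt{\operatorname{tr}Q}+r$. With probability at least $1-2\alpha$:*

*(i) $\varepsilon^TX\delta\le B\|X\delta\|+r|W\delta|$ for all $\delta$;*

*(ii) every minimizer $\hat\beta_L$ of $\|Y-Xb\|^2+4r|Wb|$ satisfies*
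$$\|X(\hat\beta_L-\beta)\|\le B+\frac{4r\sqrt s}{\kappa_W(16s)}.$$

*Proof.* Since $\operatorname{tr}Q^2\le\operatorname{tr}Q$ and $Q\preceq I$, Gaussian concentration gives $\|Q\varepsilon\|\le B$ with probability at least $1-\alpha$. By (1) and a union bound, $|\varepsilon^T(I-Q)x_j|\le rw_j$ for all $j$ with probability at least $1-\alpha$. These inequalities give (i).

Let $\delta=\hat\beta_L-\beta$ and let $T$ be the support of $\beta$. The optimality conditions and (i) yield
$$\|X\delta\|^2\le\varepsilon^TX\delta+2r\big(|(W\delta)_T|-|(W\delta)_{\bar T}|\big)\le B\|X\delta\|+4r|(W\delta)_T|-r|W\delta|.$$
Part (ii) follows from $|(W\delta)_T|\le\sqrt s\|W\delta\|$ and (2) with $k=16s$. ∎

The next lemma describes the weighted LASSO without an eigenvalue condition. Part (i) is familiar from proximal denoising [13], and part (iii) is the large signal bias bound of Bellec [1].

Suppose that $X$ has rank $n$ and $w\ge0$. Put
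$$\Omega(\mu)=\min\{|Wb|:Xb=\mu\},\qquad K=\{u:|x_j^Tu|\le w_j\text{ for all }j\}.$$
The set $K$ is compact, and $\Omega$ is its support function. Let $\hat\mu$ be the fitted vector obtained by minimizing $\|Y-Xb\|^2+2|Wb|$.

**Lemma 2.** *(i) If $Y=\mu+\varepsilon$, $u\in K$ and $u^T\mu=\Omega(\mu)$, then $\|\hat\mu-\mu\|\le\|\varepsilon-u\|$.*

*(ii) $|x_j^T(Y-\hat\mu)|\le\Omega(x_j)$ for all $j$.*

*(iii) If the risk of $\hat\mu$ is at most $R$ at every positive multiple of $\mu$, then*
$$\Omega(\mu)\le\Omega(\mu')+\sqrt R\,\|\mu-\mu'\|\qquad\text{for all }\mu'.$$

*Proof.* The fit is characterized by $Y-\hat\mu\in K$ and $(Y-\hat\mu)^T\hat\mu=\Omega(\hat\mu)$. This gives (ii). The proximal map $Y\mapsto\hat\mu$ is nonexpansive and, in the setting of (i), sends $\mu+u$ to $\mu$. This gives (i).

For (iii), let $\hat\mu_L$ and $u_L$ be the fit and the residual when $Y=L\mu+\varepsilon$. The function $\Omega(\cdot)-u_L^T(\cdot)$ is positively homogeneous, vanishes at $\hat\mu_L$, and has Lipschitz constant at most $\operatorname{diam}K$. Hence
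$$\Omega(\mu)-E u_L^T\mu\le\sqrt R\,\operatorname{diam}K/L.$$
Moreover $\Omega(\mu')\ge Eu_L^T\mu'$ and $\|Eu_L\|=\|E(L\mu-\hat\mu_L)\|\le\sqrt R$. Let $L\to\infty$. ∎

We now replace $\kappa_W$ by a condition which is convex in the weights. Fix an integer $1\le t\le s$. Let $\mathcal A$ be the set of vectors in $\{-1,0,1\}^p$ with exactly $t$ nonzero coordinates. A *certificate* consists of $w\in\mathbb R_+^p$, $\gamma\ge0$ and vectors $u_a\in\mathbb R^n$, $a\in\mathcal A$, such that
$$\|u_a\|\le\gamma\sqrt t,\qquad |a_jw_j-x_j^Tu_a|\le\frac t{4s}\,w_j\qquad\text{for all }a,j. \tag{3}$$

For $t=1$, certificates of this kind and their use in Dantzig-type constraints are due to Juditsky and Nemirovski [9, 10]. In [9] they also optimize weights for noiseless recovery. The idea of enumerating small subsets to trade time against conditioning is used in [7] to certify restricted isometry.

**Lemma 3.** *A pair $(w,\gamma)$ extends to a certificate if and only if*
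$$|(W\delta)_I|\le\gamma\sqrt t\,\|X\delta\|+\frac t{4s}|W\delta| \tag{4}$$
*for all $\delta$ and all sets $I$ of size $t$. In particular, this holds with $\gamma=1/\kappa_W(16s^2/t)$.*

*Proof.* The right-hand side of (4) is the support function of the compact convex set
$$\{X^Tu:\|u\|\le\gamma\sqrt t\}+\frac t{4s}W[-1,1]^p.$$
Thus (4) says that $Wa$ belongs to this set for every $a\in\mathcal A$, which is (3). For the last assertion multiply (2) by $\sqrt t$. ∎

A certificate defines an estimator in two steps:
$$\tilde\beta\in\arg\min\big\{|Wb|:\ |u_a^T(Y-Xb)|\le t\gamma r\ \text{ for all }a\in\mathcal A\big\}, \tag{5}$$
$$\hat\beta\in\arg\min\big\{\|Y-Xb\|:\ |W(b-\tilde\beta)|\le8s\gamma r\big\}. \tag{6}$$
We set $\tilde\beta=0$ if (5) is infeasible. The first step is a Dantzig estimator in which the $u_a$ replace the normalized columns. It is used only to locate $\beta$ in a small $\ell^1$ ball. Neither step changes if $w$, $\gamma$ and all $u_a$ are multiplied by the same positive number.

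**Lemma 4.** *Fix a certificate, and let $Q$ be such that $(W,Q)$ is a normalization. With probability at least $1-3\alpha$,*
$$|W(\hat\beta-\beta)|\le16s\gamma r,\qquad \|X(\hat\beta-\beta)\|^2\le2r^2+2\sigma^2\operatorname{tr}Q+32s\gamma r^2.$$

*Proof.* Each $u_a^T\varepsilon$ has variance at most $\sigma^2\gamma^2t$, and $\mathcal A$ has at most $(2p)^t$ elements. Therefore $\beta$ is infeasible in (5) with probability at most
$$2(2p)^t\Big(\frac\alpha{4p}\Big)^t\le\alpha.$$
Assume that it is feasible and that Lemma 1 (i) holds.

Put $\delta=\tilde\beta-\beta$, so that $|u_a^TX\delta|\le2t\gamma r$ for all $a$. Given $I$ of size $t$, take $a$ supported on $I$ with the signs of $\delta$. Then (3) gives
$$|(W\delta)_I|\le2t\gamma r+\frac t{4s}|W\delta|.$$
Let $T$ be a set of size $s$ containing the support of $\beta$. Averaging over $I\subseteq T$, we obtain
$$|(W\delta)_T|\le2s\gamma r+\tfrac14|W\delta|.$$
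Since $|W\tilde\beta|\le|W\beta|$, we also have $|W\delta|\le2|(W\delta)_T|$. Hence $|W\delta|\le8s\gamma r$.

Thus $\beta$ is feasible in (6), and $\Delta=\hat\beta-\beta$ satisfies $|W\Delta|\le16s\gamma r$. The vector $X\hat\beta$ is the projection of $Y$ on a convex set containing $X\beta$. Consequently
$$\|X\Delta\|^2\le\varepsilon^TX\Delta\le B\|X\Delta\|+16s\gamma r^2.$$
It follows that $\|X\Delta\|^2\le B^2+32s\gamma r^2$, which proves the second bound. ∎

## 3. Main results

### 3.1. An estimator which chooses its normalization

Conditions (1) and (3) are jointly convex in $Q$, $w$, $\gamma$ and the $u_a$. The bound of Lemma 4 is affine in these variables. We can therefore choose the centering and the scaling together, by solving
$$\text{minimize}\quad2\sigma^2\operatorname{tr}Q+32sr^2\gamma\quad\text{subject to (1) and (3)}. \tag{7}$$
This program does not involve $Y$. Let $\hat\beta$ be the estimator (5)–(6) built from its solution.

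**Theorem 1.** *For every design $X$, every $1\le t\le s$ and every $s$-sparse $\beta$, with probability at least $1-3\alpha$,*
$$\|X(\hat\beta-\beta)\|^2\le2r^2+\inf_{(W,Q)}\Big\{2\sigma^2\operatorname{tr}Q+\frac{32sr^2}{\kappa_W(16s^2/t)}\Big\}, \tag{8}$$
*where the infimum is over all normalizations. The estimator is computable in time polynomial in $n$ and $(2p)^t$.*

*Proof.* Program (7) is feasible: take $Q=I$ and all other variables zero. Applying (3) with $a_j=1$ gives $w_j\le\frac43\gamma\sqrt t\|x_j\|$. The sublevel sets are thus compact, and the minimum is attained.

By Lemma 3, every normalization gives a feasible point with $\gamma=1/\kappa_W(16s^2/t)$. The value of (7) is therefore at most the infimum in (8). Apply Lemma 4 to the minimizer. Programs (5)–(7) have size polynomial in $n$ and $(2p)^t$. ∎

**Remark 1.** Suppose that some normalization has $\kappa_W(k)\ge\kappa$, where $\kappa\le1$ and $k\ge16s$. Taking $t=\lceil16s^2/k\rceil$ gives an error of order
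$$\sigma^2\operatorname{tr}Q+sr^2/\kappa.$$
Up to a constant, this is no larger than the bound in Lemma 1 (ii), where $W$ is known. For $k\ge16s^2$ we can take $t=1$. The estimator requires no knowledge of $W$, $Q$ or $\kappa$.

### 3.2. Case of Gaussian design

Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, independent of $\varepsilon$, with $\Sigma$ unknown. Following [11], assume that there are a positive diagonal matrix $\Lambda$, a matrix $L\succeq0$ of rank at most $h$, and $\nu\ge1$, such that
$$\Lambda^{-1}\Sigma\Lambda^{-1}\preceq\nu I+L,\qquad \delta^T\Sigma\delta\ge\|\Lambda\delta\|^2\ \text{ whenever }|\Lambda\delta|\le32s|\Lambda\delta|_\infty. \tag{9}$$
A factor model with $h$ latent factors and independent idiosyncratic terms of positive variance satisfies (9) with $\nu=1$.

Take $t=1$ and $\gamma=1$. The vectors $w$ satisfying (4) form a compact set which is closed under coordinatewise maximum. The same monotonicity underlies the algorithm of [11]. This set has a largest element $w^\circ$, found by maximizing $\sum_jw_j$ subject to (3). Let $\hat\beta^\circ$ be the resulting estimator (5)–(6).

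**Corollary 1.** *There is an absolute constant $C$ such that, if (9) holds and $n\ge C(\nu s^2+h)\log(p/\alpha)$, then with probability at least $1-5\alpha$,*
$$(\hat\beta^\circ-\beta)^T\Sigma(\hat\beta^\circ-\beta)\le C\sigma^2\,\frac{h+\sqrt\nu\,s\log(p/\alpha)}n.$$

Under the same assumptions, the bound in [11] is of order $\sigma^2(\nu s^2+h)\log(p/\alpha)/n$.

*Proof.* We use the following inequality from Section 4.1 of [11]. Under the first condition in (9), if $n\ge C'(h+1)\log(96/\alpha)$, then with probability at least $1-\alpha$,
$$\delta^T\Sigma\delta\le\frac{16}n\Big(\|X\delta\|^2+\nu|\Lambda\delta|^2\log\frac{16p}\alpha\Big)\qquad\text{for all }\delta. \tag{10}$$

On the cone in (9), this gives $|\Lambda\delta|_\infty^2\le32\|X\delta\|^2/n$, provided that $C$ is large. Outside the cone, $|\Lambda\delta|_\infty\le|\Lambda\delta|/(32s)$. Hence $W=\sqrt{n/32}\,\Lambda$ satisfies (4), and so $w_j^\circ\ge\sqrt{n/32}\,\Lambda_{jj}$.

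Let $\Pi$ project on the range of $L$, and let $Q$ project on the column space of $X\Lambda^{-1}\Pi$. Then $\operatorname{tr}Q\le h$. Each column of $X\Lambda^{-1}(I-\Pi)$ has independent centered Gaussian entries of variance at most $\nu$. Therefore, with probability at least $1-\alpha$,
$$\|(I-Q)x_j\|\le2\sqrt{\nu n}\,\Lambda_{jj}\le12\sqrt\nu\,w_j^\circ\qquad\text{for all }j.$$

Multiply the certificate by $12\sqrt\nu$ and apply Lemma 4 conditionally on $X$. For $\Delta=\hat\beta^\circ-\beta$ we obtain
$$|\Lambda\Delta|\le16sr\sqrt{32/n},\qquad \|X\Delta\|^2\le2r^2+2\sigma^2h+384\sqrt\nu\,sr^2.$$
Substitute these bounds in (10). By the condition on $n$, the term containing $|\Lambda\Delta|^2$ contributes $O(r^2/n)$. ∎

### 3.3. Below the quadratic threshold

For $s=2$ or any other fixed $s$, Theorem 1 runs in polynomial time at every order $k\ge16s$. For growing $s$ it needs $k$ of order $s^2$. We show that lowering this exponent would give an estimator for designs with no good normalization at all.

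Let $q$ be the least odd integer not smaller than $p^b$. Let $v\in\mathbb R^p$ be uniformly distributed over vectors with $q$ nonzero coordinates, each equal to $\pm q^{-1/2}$. We observe $N$ vectors which are independent given $v$, and test whether their distribution is
$$N(0,I_p)\qquad\text{or}\qquad N\big(0,\,I_p-(1-\eta^2)vv^T\big). \tag{11}$$

**Hypothesis H.** *Fix $b\in(0,1/2)$ and $\zeta',A'>0$. Let $N=\lfloor q^{2-\zeta'}\rfloor$ and $\eta=p^{-A'}$. No polynomial-time test for (11), even with advice of polynomial size, has both error probabilities tending to zero along a sequence of values of $p$.*

This is the negatively spiked sparse PCA problem. Low-degree calculations supporting its hardness for $N\ll q^2$ are given in [4, 7, 11]. Our formulation allows advice and every inverse polynomial value of $\eta$, and the proof uses both.

**Theorem 2.** *Assume Hypothesis H, and fix $\zeta\in(0,1)$ and $C\ge1$. Suppose that a polynomial-time estimator $\hat\mu$ satisfies*
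$$P\big(\|\hat\mu-X\beta\|^2\le\sigma^2(s\log p)^C\big)\ge0.9$$
*whenever $\beta$ is $s$-sparse and $X$ has a normalization with*
$$\operatorname{tr}Q\le s,\qquad\kappa_W(s^{2-\zeta})\ge1/24. \tag{12}$$

*Then for all $\psi,A>0$ there are $c>0$ and a randomized polynomial-time estimator $\hat\mu'$ with the following property. For all large $p$, every $n\times p$ design $Z=[z_1,\dots,z_p]$ with $n\le p^A$, and every $p^c$-sparse $\theta$ with $\max_j\|z_j\||\theta_j|\le\sigma p^A$,*
$$P\big(\|\hat\mu'-Z\theta\|^2\le\sigma^2p^\psi\big)\ge0.7$$
*in the model $Y=Z\theta+\varepsilon$.*

The idea is to attach an independent Gaussian block to each column of $Z$. These blocks make the enlarged design well conditioned. If the blocks of the active columns contain spikes as in (11), a sparse combination nearly cancels them and leaves only $Z\theta$. An efficient estimator cannot tell whether the spikes are present.

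*Proof.* We may assume that $\sigma=1$, $\|z_j\|\le1$ and $|\theta|_\infty\le p^A$. Put
$$b=\min\Big(\frac\psi{3C},\frac14\Big),\qquad c=\frac{b\zeta}8,\qquad s_0=\lfloor p^c\rfloor,\qquad s=s_0q,\qquad m=\lceil q^{2-\zeta/2}\rceil.$$
Then $s_0\le q^{\zeta/8}$ and
$$k:=s^{2-\zeta}\le q^{2-3\zeta/4}=o(m/\log p). \tag{13}$$

*Construction.* Draw independent $m\times p$ standard Gaussian matrices $G_1,\dots,G_p$. Define a design $X$ with $p^2$ columns by
$$X\delta=\Big(\sum_{j=1}^p(\mathbf 1^T\delta_j)z_j,\ \frac{G_1\delta_1}{\sqrt m},\ \dots,\ \frac{G_p\delta_p}{\sqrt m}\Big),\qquad\delta=(\delta_1,\dots,\delta_p),\quad\delta_j\in\mathbb R^p.$$
Append $pm$ independent standard normal variables to $Y$. Apply $\hat\mu$ to these data with sparsity $s$, and let $\hat\mu'$ consist of the first $n$ coordinates of its output. Call a run *successful* if $\|\hat\mu'-Z\theta\|^2\le p^\psi$.

Let $J$ be the support of $\theta$. A *planted run* differs in one respect: for $j\in J$, the rows of $G_j$ have the second distribution in (11), with a common fixed $v$ and $\eta=p^{-A-2}$. We first show that a planted run succeeds with probability at least $0.9-o(1)$, uniformly in $v$, $Z$ and $\theta$.

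*The planted design satisfies (12).* Give weight $0$ to the columns indexed by $J\times\operatorname{supp}v$, and weight $2$ to all others. Let $Q$ project on the span of the columns of weight $0$, so that $\operatorname{tr}Q\le s$. Each remaining column has squared norm at most $1+\chi_m^2/m$. Hence (1) holds with probability $1-o(1)$.

Let $\delta'$ be $\delta$ with the coordinates of weight $0$ deleted. For $j\in J$, project the columns of $G_j$ outside $\operatorname{supp}v$ on the orthogonal complement of those inside it. The two groups of columns are independent, so in an orthonormal basis this gives an $(m-q)\times(p-q)$ standard Gaussian matrix $G_j'$. For $j\notin J$ put $G_j'=G_j$. In both cases $\|G_j\delta_j\|\ge\|G_j'\delta_j'\|$.

Theorem 1 of [14] states that an $m'\times p'$ standard Gaussian matrix $G$ satisfies
$$\frac{\|Gx\|}{\sqrt{m'}}\ge\frac{\|x\|}4-9\sqrt{\frac{\log p'}{m'}}\,|x|\qquad\text{for all }x$$
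with probability at least $1-c_1e^{-c_2m'}$, for absolute constants $c_1,c_2>0$. Apply this to all $G_j'$, noting that $m'\ge m/2$ for large $p$. Taking the Euclidean norm over $j$, we find that with probability $1-o(1)$,
$$\|\delta'\|\le6\|X\delta\|+51\sqrt{\frac{\log p}m}\,|\delta'|\qquad\text{for all }\delta.$$
If $|\delta'|\le\sqrt k\|\delta'\|$, then by (13) the last term is at most $\|\delta'\|/2$. Thus $\|W\delta\|=2\|\delta'\|\le24\|X\delta\|$, which proves (12).

*The planted response is almost correctly specified.* Since $q$ is odd, $|\mathbf 1^Tv|\ge q^{-1/2}$. Define the blocks of $\beta$ by $\beta_j=\theta_jv/(\mathbf 1^Tv)$. Then $\beta$ is $s$-sparse and $X\beta=(Z\theta,f)$, where
$$E\|f\|^2\le s_0q\,p^{2A}\eta^2=o(1).$$
Given $X$, the response supplied to $\hat\mu$ has distribution $N((Z\theta,0),I)$. Its total variation distance from $N(X\beta,I)$ is at most $\|f\|/2$.

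For large $p$ we have $(s\log p^2)^C\le p^\psi$. The assumed guarantee therefore shows that a planted run succeeds with probability at least $0.9-o(1)$.

*Removing the spikes.* Suppose that for infinitely many $p$ there is a pair $(Z,\theta)$ for which an ordinary run succeeds with probability below $0.7$. We use this pair as advice for a test of (11).

Perform $\lceil\log p\rceil$ runs. In each run use fresh observations from (11) as the rows of $G_j$, $j\in J$, and simulate everything else. The test knows $\theta$, so it can check success. It declares a spike if at least a fraction $0.8$ of the runs succeed.

Given $v$, the runs are independent. Both error probabilities therefore tend to zero by Hoeffding's inequality. The test uses at most $s_0m\lceil\log p\rceil\le q^{2-\zeta/4}$ observations for large $p$. This contradicts Hypothesis H. ∎

**Remark 2.** For large $s$, on the designs (12) the LASSO with known weights has error $O(\sigma^2s\log p)$, by Lemma 1. Theorem 2 applies to every efficient estimator, whether or not it computes weights or returns a sparse vector.

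Its conclusion is far beyond the algorithms known to us. Least squares has error of order $\sigma^2p$ in the worst case. Whether an efficient method achieves $o(\sigma^2p)$ on arbitrary designs for any growing sparsity is the open problem discussed in [6].

### 3.4. Computing the best weights

We now drop all eigenvalue conditions and compare weights by their actual risk. Let $\sigma=1$. For $w\ge0$, let $\hat\beta_w$ minimize $\|Y-Xb\|^2+2|Wb|$, so that the tuning constant is absorbed in $w$. Define
$$R(w)=\sup_{\beta\text{ 2-sparse}}E\|X(\hat\beta_w-\beta)\|^2,\qquad R^*(X)=\inf_{w\ge0}R(w).$$

**Theorem 3.** *There is an absolute constant $C$ such that, for every $\zeta\in(0,1)$, it is NP-hard to distinguish rational designs with*
$$R^*(X)\le C\log p$$
*from those with*
$$R^*(X)\ge p^{1-\zeta}.$$

The idea is that an almost exact linear relation between columns forces an inequality between their weights, by Lemma 2 (iii). An exact relation lets the LASSO choose the cheapest of several representations. Together these can encode a Boolean formula.

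*Proof.* We reduce from 3-SAT.

*Construction.* Each column has a label, which is either a literal or the symbol $0$. The columns are divided into *cores* and *links*. In each relation below, $e$ denotes a new standard basis vector. Its coordinate is called *thin*. The number $\tau>0$ is chosen later.

- The core of a variable $\xi$ has columns $g_1,\dots,g_5$, with labels $0,0,0,\xi,\neg\xi$, satisfying
$$2g_1+2g_2+g_3+g_4+g_5=\tau e. \tag{14}$$

- The core of a clause $\ell_1\vee\ell_2\vee\ell_3$ has four pairs of columns $(c_i,c_i')$, $i=0,1,2,3$. The pairs have labels $0,\ell_1,\ell_2,\ell_3$ and satisfy
$$c_1+c_1'=c_2+c_2'=c_3+c_3'=c_0+c_0'-\tau e. \tag{15}$$

- For each label, list the columns carrying it. Between consecutive columns insert a new column with the same label, forming a core by itself. Join neighbours $x,y$ in the enlarged list by a link. This consists of two new columns $d,d'$ with the same label, satisfying
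$$x+y+d+d'=\tau e. \tag{16}$$

The columns $g_5,c_0',c_2',c_3',d'$ are defined by these relations. All other columns are distinct standard basis vectors in coordinates which are not thin.

Every column has a bounded number of nonzero entries and $\ell^1$ norm at most an absolute constant $C_0$. A link joins two different cores, and a core column meets at most two links.

Let $M$ be the number of columns constructed. Take $X$ to be block diagonal, with $m=M^{\lceil2/\zeta\rceil}$ copies of this matrix, and put $\tau=1/(100Mm)$. Then $p=Mm$ and $m/4\ge p^{1-\zeta}$.

The matrix $X$ has full row rank. Counting dimensions shows that its kernel is spanned by the two exact relations in each copy of (15).

*A satisfiable formula gives $R^*(X)\le C\log p$.* Fix a satisfying assignment. Put $\omega(x)=2$ if the label of $x$ is a false literal, and $\omega(x)=1$ otherwise. Take
$$w=\lambda\omega,\qquad\lambda=C_0\sqrt{2\log p}.$$

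Fix a 2-sparse $\beta$. We shall assign values $v(x)$ to the columns so that:

(a) they satisfy (14)–(16) with $\tau=0$;

(b) $|v(x)|\le\omega(x)$, and only a bounded number of values are nonzero;

(c) $\lambda v^T\beta=|Wb|$ for some $b$ with $Xb=X\beta$.

Condition (c) holds with $b=\beta$ if $v=\pm\omega$ on the support of $\beta$, with the signs of $\beta$. We first examine when such values can be prescribed within one core.

In a variable core, the five terms of (14) range over symmetric intervals whose radii are $2,2,2,1,1$ in some order. Any two radii sum to at most the sum of the other three. Thus we can prescribe any signs on one or two columns.

In a clause core, we can set $v(c_i')=-v(c_i)$ for all $i$. This handles every prescription except two equal signs in one pair. In that case we may assume by symmetry that $X\beta=ac_i+a'c_i'$ with $a\ge a'>0$. Put
$$v(c_i)=\omega(c_i),\qquad v(c_i')=2-\omega(c_i),$$
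and give the other six columns the value $1$.

If $\omega(c_i)=1$, then (c) holds with $b=\beta$. Otherwise $i\ge1$ and $v^T\beta=2a$. Choose a true literal $\ell_j$ of the clause. The representation
$$X\beta=(a-a')c_i+a'(c_j+c_j')$$
has weighted norm $2a\lambda$, so (c) holds again.

We now treat all positions of the support. Cores not mentioned get the value zero. A link containing no support column can always be completed, since the four columns in (16) have the same $\omega$.

- If the support lies in cores, use the assignments above.
- Suppose that it consists of a link column and a core column. One of the two neighbours joined by the link, say $y$, is outside that core. Prescribe at $y$ the sign opposite to that of the link column, and give the other link column the value $-v(x)$.
- If it consists of both columns of one link with equal signs, prescribe the opposite sign at both $x$ and $y$.
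- In the remaining cases the support lies in links, and we set $v(d')=-v(d)$.

At most two cores are used, so (a)–(c) hold.

By (a), there is a vector $u^0$ with zero thin coordinates such that $X^Tu^0=v$ and $\|u^0\|\le\|v\|$. Let $I$ be the union of the supports of $v$ and $\beta$. Obtain $\varepsilon'$ from $\varepsilon$ by clipping every coordinate to $[-\sqrt{2\log p},\sqrt{2\log p}]$, and then setting to zero the coordinates used by the columns in $I$.

Put $u=\lambda u^0+\varepsilon'$. For $j\in I$ we have $x_j^Tu=\lambda v_j$. For $j\notin I$ we have $|x_j^Tu|=|x_j^T\varepsilon'|\le\lambda$. Hence $u\in K$, and (c) gives $u^TX\beta=\Omega(X\beta)$.

Only a bounded number of coordinates were set to zero, $n\le p$, and $E(|\varepsilon_1|-\sqrt{2\log p})_+^2\le1/p$. Lemma 2 (i) now yields
$$E\|X(\hat\beta_w-\beta)\|^2\le2\lambda^2\|u^0\|^2+2E\|\varepsilon-\varepsilon'\|^2\le C\log p.$$

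*Weights with $R(w)<m/4$ give a satisfying assignment.* In each copy fix a column $g_1$ of some variable core. It is a standard basis vector. If $\Omega(g_1)\le1/4$ in every copy, then by Lemma 2 (ii) the risk at $\beta=0$ is at least
$$mE(|\varepsilon_1|-1/4)_+^2\ge m\big(\sqrt{2/\pi}-1/4\big)^2>m/4.$$
Thus $\rho:=\Omega(g_1)>1/4$ in some copy, and we work in that copy.

Put $\Delta=\tau\sqrt{R(w)}$, so that $M\Delta\le1/100$. By Lemma 2 (iii),
$$\Omega(\mu)\le\Omega(\mu')+\Delta \tag{17}$$
whenever $\mu$ is a combination of two columns and $\|\mu-\mu'\|\le\tau$.

The description of the kernel shows that the minimization defining $\Omega$ splits over the clause cores. Therefore
$$\Omega(ax+a'x')=|a|\Omega(x)+|a'|\Omega(x')$$
for distinct columns $x,x'$ which are not in the same clause core.

Applying (17) to (16) in two ways, we get
$$\Omega(x)+\Omega(d)\le\Omega(y)+\Omega(d')+\Delta,\qquad \Omega(x)+\Omega(d')\le\Omega(y)+\Omega(d)+\Delta.$$
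Hence $\Omega(x)\le\Omega(y)+\Delta$, and symmetrically with $x$ and $y$ exchanged. The values of $\Omega$ on core columns with a common label thus differ by at most $M\Delta$. For each literal $\ell$, let $\rho_\ell$ be one of these values.

Apply (17) to (14) with $\mu=2g_1+2g_2$. This gives
$$\rho_\xi+\rho_{\neg\xi}\ge3\rho-8M\Delta. \tag{18}$$

Within a clause core, the representations of $c_1+c_1'$ are $\sum_{i=1}^3a_i(c_i+c_i')$ with $\sum_ia_i=1$. The cheapest uses a single pair. By (17),
$$\min_{1\le i\le3}\{\Omega(c_i)+\Omega(c_i')\}\le\Omega(c_1+c_1')\le\Omega(c_0)+\Omega(c_0')+\Delta.$$
Every clause therefore contains a literal $\ell$ with
$$\rho_\ell\le\rho+3M\Delta. \tag{19}$$

If both $\xi$ and $\neg\xi$ satisfied (19), then (18) would give $\rho\le14M\Delta<1/4$, a contradiction. All literals satisfying (19) can thus be made true simultaneously, and the formula is satisfiable.

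Consequently an unsatisfiable formula gives $R^*(X)\ge m/4\ge p^{1-\zeta}$. For fixed $\zeta$ the construction has polynomial size, which completes the proof. ∎

**Remark 3.** Checking restricted isometry or null space conditions is known to be hard when the sparsity is part of the input [15]. In Theorem 3 there are only $O(p^2)$ supports, and the difficulty lies in the choice of the weights.

There is no conflict with Theorem 1. The good weights constructed above exploit exact dependencies among four columns and have $\kappa_W(4)=0$. Theorem 3 concerns the choice of weights only, since best subset selection is efficient for $s=2$.
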